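# Large Covariance Matrix Estimation via Nonconvex Optimization: A Short Proof of the Contraction Property

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the estimator of Zou and Zhao for sparse and approximately low-rank covariance matrices under a spectral constraint. Their main theorem says that each majorization-minimization (MM) step contracts the estimation error, up to an oracle term. Its proof uses matrix Lagrange multipliers and an induction on the sizes of enlarged support sets. We prove it from one entrywise bound on the weights and one comparison of the iterate with the true matrix. The argument holds from any starting point and improves the contraction factor from $3/(2+\sqrt2)$ to $2/(2+\sqrt2)$, which is optimal in this generality. The oracle rate follows, and it holds in expectation. All proofs are elementary and self-contained.**

***Index Terms*—Covariance matrix estimation, multistage convex relaxation, nonconvex penalty, contraction, oracle rate.**

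## I. Introduction

A covariance matrix whose dimension is comparable to the sample size can be estimated accurately only by exploiting its structure. Sparsity leads to thresholding [1] and to positive definite $\ell_1$-penalized estimators [2]. Nonconvex penalties such as SCAD [3] and MCP [4] avoid the bias of the $\ell_1$ penalty, and they can be handled by solving a sequence of weighted $\ell_1$ problems [5].

The statistical theory of these sequences rests on a contraction property: the error of each stage is at most an oracle term plus a fraction of the previous error. In [6]–[8], such bounds were developed for sparse regression, and in [9] for Gaussian graphical models. Oracle rates for covariance estimation were obtained in [10], [11]. In [12], Zou and Zhao treated groups of highly correlated variables by including a trace penalty and a spectral constraint. Their proof follows the pattern of [6], [8], [9]. It enlarges the true support by the entries with small weights, bounds the error through the KKT conditions when the enlarged set is small, and shows by induction that the set stays small.

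Two other results are close to ours. In [13, Lemma 4.2], the error of a single convex proximal estimator was bounded by the distance from the noise to the subdifferential at the true signal. This is a form of the nonexpansiveness of Moreau's proximal map [14]. In [15], a short contraction proof was given for reweighted singular value thresholding. It relies on a closed-form update and a Lipschitz weight function, neither of which is available in general in the setting of [12].

In this paper, we prove the main theorem of [12] without enlarging the support. We measure how far each weight is from being harmless, which means zero on the support and at least $\lambda/2$ off it. This defect is bounded, entry by entry, by the previous error, and it in turn bounds the new error. The second of these bounds is an instance of the principle in [13], and we derive it directly. The first is already used in [12] for entries on the support. Our observation is that the entries off the support can be treated in the same way, so they never have to be counted. This removes both technical lemmas of [12] (Lemmas 10 and 11), together with their multipliers and induction.

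## II. Problem Formulation

Let $\mathbf{x}_1,\dots,\mathbf{x}_n$ be observations of a zero-mean vector $\mathbf{x}\in\mathbb{R}^d$, $d\ge2$, with covariance $\mathbf{\Sigma}^*$, and put $\mathbf{S}=\frac1n\sum_{\ell=1}^n\mathbf{x}_\ell\mathbf{x}_\ell^\top$. The problem studied in [12] is

$$\underset{\mathbf{\Sigma}\in\mathcal{E}}{\text{minimize}}\quad \frac12\|\mathbf{\Sigma}-\mathbf{S}\|_F^2+\tau\,\mathrm{tr}(\mathbf{\Sigma})+\sum_{i\ne j}p_\lambda(|\Sigma_{ij}|),\tag{1}$$

where $\tau\ge0$, $\lambda>0$, and $\mathcal{E}=\{\mathbf{\Sigma}\mid\alpha\mathbf{I}\preceq\mathbf{\Sigma}\preceq\beta\mathbf{I}\}$ with $0\le\alpha\le\beta$. Up to a constant, the first two terms add up to

$$f(\mathbf{\Sigma})=\frac12\|\mathbf{\Sigma}-\mathbf{S}+\tau\mathbf{I}\|_F^2,\qquad\text{with}\quad\nabla f(\mathbf{\Sigma})=\mathbf{\Sigma}-\mathbf{S}+\tau\mathbf{I}.$$

The penalty enters the analysis only through $p'_\lambda$, read as a one-sided derivative at the origin and at kinks.

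**Assumption 1.** *The function $p'_\lambda:[0,\infty)\to[0,\lambda]$ is non-increasing with $p'_\lambda(0)=\lambda$, and there are constants $0<c<a$ such that*

$$p'_\lambda(c\lambda)\ge\frac\lambda2,\qquad p'_\lambda(a\lambda)=0.$$

These conditions are contained in [12, Assumption 1]. We write $a$ for the penalty constant called $\alpha$ there, to distinguish it from the spectral bound. SCAD with parameter $a$ satisfies them with $c=(a+1)/2$, and MCP with $c=a/2$.

## III. Optimization Algorithm

The MM algorithm of [12] starts from a symmetric matrix $\widehat{\mathbf{\Sigma}}^{(0)}$. At stage $k=1,\dots,K$, it forms the weights

$$\Lambda^{(k-1)}_{ij}=p'_\lambda\big(|\widehat\Sigma^{(k-1)}_{ij}|\big)\quad(i\ne j),\qquad\Lambda^{(k-1)}_{ii}=0,$$

and computes

$$\widehat{\mathbf{\Sigma}}^{(k)}=\underset{\mathbf{\Sigma}\in\mathcal{E}}{\arg\min}\ \Big\{f(\mathbf{\Sigma})+\sum_{i,j}\Lambda^{(k-1)}_{ij}|\Sigma_{ij}|\Big\}.\tag{2}$$

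The minimizer exists and is unique, because $\mathcal{E}$ is compact and convex and the objective is continuous and strictly convex. As in [12], the theory concerns these exact minimizers.

## IV. Main Theory

This section lists the conditions on $\mathbf{\Sigma}^*$ and then states the contraction theorem and its two corollaries, numbered as in [12]. The proofs are in the Appendix.

### A. Assumptions

Let $\mathcal{S}^*=\{(i,j)\mid\Sigma^*_{ij}\ne0\}$ and $s^*=|\mathcal{S}^*|$. The matrix $\mathbf{A}_{\mathcal{S}^*}$ agrees with $\mathbf{A}$ on $\mathcal{S}^*$ and vanishes elsewhere, and $\|\mathbf{A}\|_{\max}=\max_{i,j}|A_{ij}|$.

**Assumption 2.** *The matrix $\mathbf{\Sigma}^*$ belongs to $\mathcal{E}$ and has positive diagonal entries.*

**Assumption 3.** *Every off-diagonal pair $(i,j)\in\mathcal{S}^*$ satisfies $|\Sigma^*_{ij}|\ge(a+c)\lambda$.*

Neither assumption goes beyond what [12] uses. Positivity of the diagonal follows from the eigenvalue bounds assumed there, which we do not otherwise need. Feasibility and signal strength are absent from the printed statement of [12, Theorem 4], but both enter its proof. Feasibility gives the signs of terms IV and V in Lemma 10, and signal strength is invoked explicitly in the final step. That proof also fixes $c=(2+\sqrt2)/2$ and takes all initial off-diagonal weights equal to $\lambda$ (Lemma 11). Section V shows that contraction can fail without feasibility, without signal strength, or without $c>1$.

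### B. Statistical Analysis

**Theorem 4.** *Let Assumptions 1–3 hold, and let $\lambda\ge2\|\nabla f(\mathbf{\Sigma}^*)\|_{\max}$. For every starting point and every $k\ge1$,*

$$\big\|\widehat{\mathbf{\Sigma}}^{(k)}-\mathbf{\Sigma}^*\big\|_F\le\big\|(\nabla f(\mathbf{\Sigma}^*))_{\mathcal{S}^*}\big\|_F+\delta\,\big\|\widehat{\mathbf{\Sigma}}^{(k-1)}-\mathbf{\Sigma}^*\big\|_F,\qquad\delta=\frac1c.\tag{3}$$

*In particular, $\delta\in(0,1)$ whenever $c>1$.*

For $c=(2+\sqrt2)/2$, this is [12, Theorem 4] with the same oracle term and with $\delta\approx0.586$ in place of $\delta\approx0.879$.

For the rates, suppose that the observations are i.i.d. and sub-Gaussian, so that $\mathbb{E}\exp(x_j^2/\sigma^2)\le2$ for every coordinate $x_j$ of $\mathbf{x}$ and a fixed $\sigma$. We use the regime of [12] with its constants made explicit:

$$n\ge4\log d,\qquad\tau\lesssim\sqrt{\frac1n},\qquad8\sigma^2\sqrt{\frac{\log d}{n}}+2\tau\le\lambda\lesssim\sqrt{\frac{\log d}{n}}.\tag{4}$$

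In both corollaries we also take $\Lambda^{(0)}_{ij}=\lambda$ for $i\ne j$, as in [12]. Any diagonal starting point gives these weights.

**Corollary 5.** *Under this sampling model, Assumptions 1 and 2, and (4), with probability at least $1-2/d^2$,*

$$\big\|\widehat{\mathbf{\Sigma}}^{(1)}-\mathbf{\Sigma}^*\big\|_F\le\frac32\lambda\sqrt{s^*}\lesssim\sqrt{\frac{s^*\log d}{n}}.$$

Further stages remove the logarithm.

**Corollary 6.** *In the setting of Corollary 5, let Assumption 3 hold and let $c>1$. If $K\ge1+\log(\lambda\sqrt n)/\log c$, then*

$$\mathbb{E}\big\|\widehat{\mathbf{\Sigma}}^{(K)}-\mathbf{\Sigma}^*\big\|_F\lesssim\sqrt{\frac{s^*}{n}},\qquad\text{and hence}\qquad\big\|\widehat{\mathbf{\Sigma}}^{(K)}-\mathbf{\Sigma}^*\big\|_F=O_p\Big(\sqrt{\frac{s^*}{n}}\Big).$$

By (4), the required number of stages is of order $\log\log d$. We bound the oracle term through its second moment. This avoids the union bound in the proof of [12, Lemma 9], which as written loses a factor $\sqrt{\log s^*}$ when $s^*$ grows.

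## V. Numerical Examples

Three examples, computed in closed form, show the limits of Theorem 4. Take $d=2$, $0<\theta<m$, and

$$\mathbf{\Sigma}^*=\begin{pmatrix}m&\theta\\\theta&m\end{pmatrix},\qquad\mathbf{S}=\mathbf{\Sigma}^*+\tau\mathbf{I},\qquad\alpha=0,\qquad\beta=2m.$$

Then $\nabla f(\mathbf{\Sigma}^*)=\mathbf{0}$, so the oracle term vanishes. Start with diagonal entries $m$ and off-diagonal entry $\theta_0\ge0$. The unconstrained minimizer in (2) has diagonal entries $m$ and off-diagonal entry

$$\theta_k=\big(\theta-p'_\lambda(\theta_{k-1})\big)_+,$$

where $t_+=\max(t,0)$. It lies in $\mathcal{E}$, so it equals $\widehat{\mathbf{\Sigma}}^{(k)}$, and its error is $\sqrt2\,|\theta_k-\theta|$.

*The factor $1/c$ is optimal.* Let $p_\lambda(t)=\lambda\min(t,a\lambda)$ with $a>\max(c,1)$ and $p'_\lambda(a\lambda)=0$, and let $\theta=(a+c)\lambda$. Assumptions 1–3 hold. For small $\varepsilon>0$, the start $\theta_0=(a-\varepsilon)\lambda$ gives $\theta_1=\theta-\lambda$, so the error is multiplied by exactly $1/(c+\varepsilon)$. Thus no factor below $1/c$ works for all admissible penalties and starting points. If $c<1$, even the start $\theta_0=0$ gives $\theta_k=\theta-\lambda<a\lambda$ for all $k\ge1$, and the error stalls.

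*Signal strength is needed.* For any admissible penalty, $\theta=\lambda$ and $\theta_0=0$ give $\theta_k=0$ for all $k$. The error is a positive constant, which rules out (3) for every $\delta<1$.

*Feasibility is needed.* Change $\beta$ to $m$, so that $\mathbf{\Sigma}^*\notin\mathcal{E}$. Every iterate has error at least $\mathrm{dist}(\mathbf{\Sigma}^*,\mathcal{E})>0$, whereas (3) with any $\delta<1$ would force the error to zero.

## VI. Conclusions

We have derived the contraction theorem of Zou and Zhao by examining a single MM step, with no control of the sparsity of the iterates. The argument gives the optimal factor $1/c$ from any starting point. It uses only the convexity of $\mathcal{E}$ and the fact that $\mathbf{\Sigma}^*\in\mathcal{E}$, so it applies unchanged to any other closed convex constraint containing the true matrix.

## References

[1] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, vol. 36, no. 6, pp. 2577–2604, 2008.

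[2] L. Xue, S. Ma, and H. Zou, "Positive-definite $\ell_1$-penalized estimation of large covariance matrices," *J. Am. Stat. Assoc.*, vol. 107, no. 500, pp. 1480–1491, 2012.

[3] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Am. Stat. Assoc.*, vol. 96, no. 456, pp. 1348–1360, 2001.

[4] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, pp. 894–942, 2010.

[5] H. Zou and R. Li, "One-step sparse estimates in nonconcave penalized likelihood models," *Ann. Statist.*, vol. 36, no. 4, pp. 1509–1533, 2008.

[6] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, pp. 1081–1107, 2010.

[7] J. Huang and C.-H. Zhang, "Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications," *J. Mach. Learn. Res.*, vol. 13, pp. 1839–1864, 2012.

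[8] J. Fan, H. Liu, Q. Sun, and T. Zhang, "I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error," *Ann. Statist.*, vol. 46, no. 2, pp. 814–841, 2018.

[9] Q. Sun, K. M. Tan, H. Liu, and T. Zhang, "Graphical nonconvex optimization for optimal estimation in Gaussian graphical models," arXiv:1706.01158, 2017.

[10] Q. Wei and Z. Zhao, "Large covariance matrix estimation with oracle statistical rate via majorization-minimization," *IEEE Trans. Signal Process.*, 2023.

[11] Y. Yan, Q. Yang, and Z. Zhao, "Large covariance matrix estimation with nonnegative correlations," in *Proc. AISTATS*, PMLR vol. 258, pp. 3502–3510, 2025.

[12] S. Zou and Z. Zhao, "Large covariance matrix estimation for groups of highly correlated variables via nonconvex optimization," version with appendix, https://www.ncvxopt.com/pubs/ZouZhaoBlockDiagonalCovariance.pdf.

[13] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," arXiv:1305.2714, 2013.

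[14] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

[15] W. Wang *et al.*, "Nonconvex singular-value shrinkage for low-rank image denoising: Global linear convergence and oracle error bounds," arXiv:2612.06100, 2026.

## Appendix

We begin with a standard concentration estimate, which only the corollaries need, and then prove the three results of Section IV. The proof of Theorem 4 in Part B uses no lemma.

### A. Auxiliary Lemma

**Lemma 7.** *Under the sampling model of Section IV-B with $n\ge4\log d$,*

$$\mathbb{E}(S_{ij}-\Sigma^*_{ij})^2\le\frac{2\sigma^4}{n}\ \ \text{for all } i,j,\qquad\mathbb{P}\Big(\|\mathbf{S}-\mathbf{\Sigma}^*\|_{\max}>4\sigma^2\sqrt{\frac{\log d}{n}}\Big)\le\frac2{d^2}.$$

*Proof:* This is the usual argument for Bernstein's inequality. Put $Z=x_ix_j/\sigma^2$, so that $S_{ij}/\sigma^2$ is the average of $n$ independent copies of $Z$. Since $|Z|\le(x_i^2+x_j^2)/(2\sigma^2)$, convexity gives $\mathbb{E}e^{|Z|}\le2$, and so $\sum_{q\ge2}\mathbb{E}|Z|^q/q!\le1$. In particular $\mathbb{E}Z^2\le2$, which proves the first claim.

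For $|u|\le1$, the same bound gives $\mathbb{E}e^{uZ}\le1+u\mathbb{E}Z+u^2\le e^{u\mathbb{E}Z+u^2}$. The exponential Markov inequality with $u=\pm t/2$ then yields

$$\mathbb{P}\big(|S_{ij}-\Sigma^*_{ij}|>\sigma^2t\big)\le2e^{-nt^2/4},\qquad0<t\le2.$$

Take $t=4\sqrt{(\log d)/n}$ and sum over the $d^2$ entries. ∎

### B. Proof of Theorem 4

*Proof:* Fix $k$ and write $\widehat{\mathbf{\Sigma}}=\widehat{\mathbf{\Sigma}}^{(k)}$, $\mathbf{\Lambda}=\mathbf{\Lambda}^{(k-1)}$, and $\mathbf{G}=\nabla f(\mathbf{\Sigma}^*)$. Let $\mathbf{\Delta}=\widehat{\mathbf{\Sigma}}-\mathbf{\Sigma}^*$ and $\mathbf{D}=\widehat{\mathbf{\Sigma}}^{(k-1)}-\mathbf{\Sigma}^*$ be the new and the previous error. Define the defect of the weights by

$$R_{ij}=\begin{cases}\Lambda_{ij},&(i,j)\in\mathcal{S}^*,\\(\lambda/2-\Lambda_{ij})_+,&(i,j)\notin\mathcal{S}^*.\end{cases}$$

*The previous error bounds the defect.* We have $0\le R_{ij}\le\lambda$ and $R_{ii}=0$. If $i\ne j$ and $|D_{ij}|\le c\lambda$, then $|\widehat\Sigma^{(k-1)}_{ij}|$ is at least $a\lambda$ on $\mathcal{S}^*$ (by Assumption 3) and at most $c\lambda$ off $\mathcal{S}^*$. In both cases $R_{ij}=0$ by Assumption 1. Hence, for all $i,j$,

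$$0\le R_{ij}\le|D_{ij}|/c.\tag{5}$$

*The defect bounds the new error.* For $0<t\le1$, the matrix $\widehat{\mathbf{\Sigma}}-t\mathbf{\Delta}=(1-t)\widehat{\mathbf{\Sigma}}+t\mathbf{\Sigma}^*$ lies in $\mathcal{E}$, so its objective value in (2) is at least that of $\widehat{\mathbf{\Sigma}}$. Expanding the square in $f$ and using the convexity of $|\cdot|$, we get

$$0\le-t\langle\mathbf{G}+\mathbf{\Delta},\mathbf{\Delta}\rangle+\frac{t^2}2\|\mathbf{\Delta}\|_F^2+t\sum_{i,j}\Lambda_{ij}\big(|\Sigma^*_{ij}|-|\widehat\Sigma_{ij}|\big).$$

Divide by $t$ and let $t\downarrow0$:

$$\|\mathbf{\Delta}\|_F^2\le\sum_{i,j}\Big[-G_{ij}\Delta_{ij}+\Lambda_{ij}\big(|\Sigma^*_{ij}|-|\widehat\Sigma_{ij}|\big)\Big].\tag{6}$$

On $\mathcal{S}^*$, the summand is at most $(|G_{ij}|+R_{ij})|\Delta_{ij}|$. Off $\mathcal{S}^*$, we have $\widehat\Sigma_{ij}=\Delta_{ij}$ and $|G_{ij}|\le\lambda/2$, so it is at most $(\lambda/2-\Lambda_{ij})|\Delta_{ij}|\le R_{ij}|\Delta_{ij}|$. The Cauchy–Schwarz inequality therefore gives

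$$\|\mathbf{\Delta}\|_F\le\|\mathbf{G}_{\mathcal{S}^*}\|_F+\|\mathbf{R}\|_F.\tag{7}$$

By (5), $\|\mathbf{R}\|_F\le\|\mathbf{D}\|_F/c$, which proves (3). ∎

*Remark.* Suppose that $p'_\lambda$ is also $L$-Lipschitz, the condition used in [7], [15]. Then for $i\ne j$,

$$R_{ij}\le\big|p'_\lambda(|\widehat\Sigma^{(k-1)}_{ij}|)-p'_\lambda(|\Sigma^*_{ij}|)\big|\le L|D_{ij}|,$$

so (3) holds with $\delta=L$ as well. Since MCP has $L=1/a$, this gives contraction for MCP with $1<a\le2$, where $c\le1$.

### C. Proof of Corollary 5

*Proof:* Let $\mathcal{A}$ be the event $\|\mathbf{G}\|_{\max}\le\lambda/2$. Since $\mathbf{G}=\mathbf{\Sigma}^*-\mathbf{S}+\tau\mathbf{I}$, Lemma 7 and (4) give $\mathbb{P}(\mathcal{A}^c)\le2/d^2$. Inequality (7) holds on $\mathcal{A}$, as its derivation did not use Assumption 3. For $k=1$, the defect vanishes off $\mathcal{S}^*$, so $\|\mathbf{R}\|_F\le\lambda\sqrt{s^*}$. On $\mathcal{A}$ we also have $\|\mathbf{G}_{\mathcal{S}^*}\|_F\le\lambda\sqrt{s^*}/2$, and the claim follows. ∎

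### D. Proof of Corollary 6

*Proof:* Put $e_k=\|\widehat{\mathbf{\Sigma}}^{(k)}-\mathbf{\Sigma}^*\|_F$. On $\mathcal{A}$, iterating (3) and using $e_1\le\frac32\lambda\sqrt{s^*}$ and $\delta^{K-1}\lambda\le1/\sqrt n$ gives

$$e_K\le\frac{\|\mathbf{G}_{\mathcal{S}^*}\|_F}{1-\delta}+\delta^{K-1}e_1\le\frac{\|\mathbf{G}_{\mathcal{S}^*}\|_F}{1-\delta}+\frac32\sqrt{\frac{s^*}{n}}.$$

By Lemma 7 and $d\le s^*$, we have $\mathbb{E}\|\mathbf{G}_{\mathcal{S}^*}\|_F\le\sigma^2\sqrt{2s^*/n}+\tau\sqrt{s^*}$. Thus $\mathbb{E}[e_K\mathbf{1}_{\mathcal{A}}]\lesssim\sqrt{s^*/n}$.

Inequality (6) holds on $\mathcal{A}^c$ too. Its summand is at most $(|G_{ij}|+\lambda)|\Delta_{ij}|$ on $\mathcal{S}^*$ and at most $|G_{ij}||\Delta_{ij}|$ elsewhere, so

$$e_K\le\|\mathbf{G}\|_F+\lambda\sqrt{s^*}\le\|\mathbf{S}-\mathbf{\Sigma}^*\|_F+(\tau+\lambda)\sqrt{s^*}.$$

The Cauchy–Schwarz inequality, Lemma 7, and (4) now give

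$$\mathbb{E}[e_K\mathbf{1}_{\mathcal{A}^c}]\le\sqrt{\frac{2\sigma^4d^2}{n}\cdot\frac2{d^2}}+\frac{2(\tau+\lambda)\sqrt{s^*}}{d^2}\lesssim\sqrt{\frac{s^*}{n}}.$$

Adding the two contributions bounds $\mathbb{E}e_K$, and Markov's inequality gives the $O_p$ statement. ∎
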